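# One-Point Quadrature Removes the Corner Pollution of Rectangular Splitting Mixed Finite Element Methods for Pseudo-Hyperbolic Integro-Differential Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask whether the second-order superconvergence of the control in the semidiscrete splitting positive definite mixed method survives on nonconvex polygons. We consider a pseudo-hyperbolic integro-differential equation with Neumann conditions and sufficiently regular data, discretized by lowest order Raviart–Thomas elements on quasi-uniform conforming rectangular meshes. No smoothness of the solution is assumed. With exact integration the answer is negative: the distance between the discrete control and the cell means of the exact control has the sharp order $h^{4/3}$, even away from the corners. The same holds for every symmetric positive quadrature rule for the inner product of fluxes, with one exception. For the midpoint rule the order is $h^2$ in weighted $L^2$ norms, and an explicit postprocessing approximates the control to order $h^2$ in the unweighted norm. The scheme has no correction parameter and needs no grading or symmetry of the mesh. As a by-product, the unmodified Park–Sheen element has no $L^2$ pollution for the Neumann problem with $H^1$ data on these meshes.

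Keywords: *optimal control problems, splitting positive definite mixed finite element methods, superconvergence, re-entrant corners, pollution effect, reduced integration, discrete holomorphic functions.*

## 1. INTRODUCTION

Superconvergence makes it possible to extract a second-order approximation of an optimal control from a piecewise constant one. See Meyer and Rösch [16] for conforming elements and Chen [7] for Raviart–Thomas elements. Splitting positive definite mixed methods, due to Yang [23], compute the flux from a symmetric positive definite system of its own. Guo, Fu, and Zhang [12] applied them to elliptic control problems, and Xu [22] applied them to the problem

$$\min_{u\in K}\ \frac12\int_0^T\big(\|\boldsymbol p-\boldsymbol p_d\|^2+\|y-y_d\|^2+\|u\|^2\big)dt,\tag{1.1}$$

$$y_{tt}-\operatorname{div}M\boldsymbol p=f+u,\qquad \boldsymbol p=\nabla y\quad\text{in }\Omega\times J,\tag{1.2}$$

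$$\boldsymbol p\cdot\boldsymbol n=0\ \text{ on }\partial\Omega\times J,\qquad y(0)=y_0,\quad y_t(0)=y_1.\tag{1.3}$$

Here $J=[0,T]$, $Mv=v+v_t-\int_0^tv(s)\,ds$, and $K=\{u\in L^2(J;L^2(\Omega)):\int_0^T\!\int_\Omega u\ge0\}$. For rectangular meshes of a polygon $\Omega$, and for sufficiently smooth states and co-states, Xu obtained

$$\|P_hu-u_h\|_{L^2(L^2)}\le Ch^2,\qquad \|u-G_hu_h\|_{L^2(L^2)}\le Ch^2,\tag{1.4}$$

where $P_h$ takes cell means and $G_h$ is a recovery operator.

A polygon that admits a rectangular mesh is either a rectangle or has a corner of angle $3\pi/2$. At such a corner solutions behave like $r^{2/3}$, so the smoothness behind (1.4) generally fails. For conforming Galerkin methods this singularity lowers the order to $h^{4/3}$ even far from the corner. This is the pollution effect; see Wahlbin [21].

Apel, Rösch, and Winkler [1] restored superconvergence for elliptic control problems by grading the mesh. On quasi-uniform meshes, the closest work to ours is the energy correction of Zenger and Gietl [25] and of Egger, Rüde, and Wohlmuth [9]. It has been extended to higher order [13], to parabolic equations [20], and to control problems [19]. These methods alter the stiffness matrix at each corner by a parameter that depends on the local mesh and is computed numerically [18]. For the angle $3\pi/2$, the analysis in [13] also assumes a local mirror symmetry of the mesh. Supercloseness and eigenvalue expansions for the rectangular Raviart–Thomas element were recently studied in [24].

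In the setting of [22], all re-entrant corners have the same angle, and quadrature affects only one matrix, the mass matrix of the flux. This suggests a question: *is there a single quadrature rule, used in every cell, that removes the pollution from all corners at once?* We show that exactly one symmetric positive rule does so. On quasi-uniform conforming rectangular meshes, and for data satisfying (1.5) below, we prove the following.

- For the midpoint rule, $P_hu-u_h$ is $O(h^2)$ in weighted $L^2$ norms and in $L^q$, $q<3/2$. It is $O(h^{5/3})$ in $L^2$ (Theorem 4.1).
- A recovery with one explicit term per corner then gives the second estimate in (1.4) without a weight (Theorem 4.2).
- For every other rule, including exact integration and mass lumping, the order $h^{4/3}$ is sharp, even for smooth data and in the interior of $\Omega$ (Theorem 4.3).

The midpoint scheme uses no information about the corners. We know of no earlier proof that an unmodified finite element method has this property.

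The proof uses a discrete holomorphic version of $z^{2/3}$. Its error of size $h^{4/3}$ alternates in sign between neighboring vertices and disappears from cell means. The construction is borrowed from discrete complex analysis. Discrete exponentials go back to Ferrand [10], and integrals of them were used by Kenyon [14] and by Bobenko, Mercat, and Suris [5]. See Bobenko and Günther [3] for parallelogram graphs and Dubédat [8] for the asymptotics of multivalued functions. A similar cancellation may underlie the second-order convergence visible in a computation of period matrices in [4, Section 4.1]; the general bounds of [6] are at most of first order.

Throughout, $\Omega$ is a bounded connected Lipschitz polygon with sides parallel to the axes and with re-entrant corners $c_1,\dots,c_N$, $N\ge1$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$. The norms of $H^m(\Omega)$, $L^2(\tau)$, and $L^2(J;X)$ are $\|\cdot\|_m$, $\|\cdot\|_\tau$, and $\|\cdot\|_{L^2(X)}$. We assume

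$$\begin{gathered}\boldsymbol p_d\cdot\boldsymbol n=0,\qquad \partial_ny_0=\partial_ny_1=0\quad\text{on }\partial\Omega,\\ \mathcal N:=\|f\|_{L^2(H^1)}+\|y_d\|_{L^2(H^1)}+\|\boldsymbol p_d\|_{L^2(H^2)}+\sum_{i=0}^1\big(\|y_i\|_1+\|\Delta y_i\|_1\big)<\infty.\end{gathered}\tag{1.5}$$

The mesh size $h$ is always sufficiently small. Positive constants $c$ and $C$ depend on the mesh only through its quasi-uniformity constant.

Section 2 describes the schemes and their optimality conditions. Section 3 constructs the discrete singular functions and treats the associated elliptic problem. Section 4 contains the results for the control.

## 2. MIXED METHODS WITH QUADRATURE FOR THE CONTROL PROBLEM

Let $\mathcal T_h$ be a conforming partition of $\Omega$ into rectangles whose side lengths lie in $[\gamma h,h]$, with $\gamma>0$ fixed. Let $W_h$ be the space of piecewise constants, and let

$$\boldsymbol V_h=\{\boldsymbol v\in H_0(\operatorname{div};\Omega):\boldsymbol v|_\tau\in Q_{1,0}\times Q_{0,1}\ \ \forall\tau\in\mathcal T_h\}.$$

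We denote by $P_h$ the componentwise $L^2$ projection onto $W_h$, by $I_h$ the bilinear nodal interpolant, and by $\Pi_h$ the Raviart–Thomas interpolant defined by edge fluxes. With $\operatorname{curl}=(\partial_2,-\partial_1)$, we have $\operatorname{div}\Pi_h=P_h\operatorname{div}$ and $\Pi_h\operatorname{curl}=\operatorname{curl}I_h$.

For fixed $\theta\ge0$, set

$$m_\theta(\boldsymbol p,\boldsymbol v)=(P_h\boldsymbol p,P_h\boldsymbol v)+\theta(\boldsymbol p-P_h\boldsymbol p,\boldsymbol v-P_h\boldsymbol v).\tag{2.1}$$

Call a quadrature rule on $[-\frac12,\frac12]^2$ *symmetric positive* if it is invariant under the symmetries of the square and has positive weights $w_l$ summing to one. If its nodes are $x^l$, then on $\boldsymbol V_h\times\boldsymbol V_h$ it produces $m_\theta$ with $\theta=12\sum_lw_l(x_1^l)^2$. Exact integration gives $\theta=1$ and the trapezoidal rule gives $\theta=3$. Only the midpoint rule gives $\theta=0$.

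Even $m_0$ is an inner product on $\boldsymbol V_h$. Indeed, if $P_h\boldsymbol v=0$ and the flux through one side of a cell vanishes, then so does the flux through the opposite side. Starting from the boundary, we find $\boldsymbol v=0$.

The discrete problem is to minimize

$$\frac12\int_0^T\big(m_\theta(\boldsymbol p_h-\boldsymbol p_d,\boldsymbol p_h-\boldsymbol p_d)+\|y_h-y_d\|^2+\|u_h\|^2\big)dt\tag{2.2}$$

over $u_h\in K\cap L^2(J;W_h)$, where $\boldsymbol p_h(t)\in\boldsymbol V_h$ and $y_h(t)\in W_h$ satisfy

$$m_\theta(\boldsymbol p_{htt},\boldsymbol v)+(\operatorname{div}M\boldsymbol p_h,\operatorname{div}\boldsymbol v)=-(f+u_h,\operatorname{div}\boldsymbol v)\quad\forall\boldsymbol v\in\boldsymbol V_h,\tag{2.3}$$

$$y_{htt}=\operatorname{div}M\boldsymbol p_h+P_hf+u_h,\tag{2.4}$$

$$\boldsymbol p_h(0)=\Pi_h\nabla y_0,\quad\boldsymbol p_{ht}(0)=\Pi_h\nabla y_1,\quad y_h(0)=P_hy_0,\quad y_{ht}(0)=P_hy_1.\tag{2.5}$$

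For $\theta=1$ this is the scheme of [22]. Both control problems have unique solutions by strong convexity.

Next we introduce the elliptic operators. Let $H$ be the subspace of $L^2(\Omega)$ of functions with mean zero, and let $H_h=W_h\cap H=\operatorname{div}\boldsymbol V_h$. Let $A=-\Delta$ with Neumann conditions, and let $B:H\to H$ be its inverse. For $g\in H$, define $\Sigma_hg\in\boldsymbol V_h$ and $B_hg\in H_h$ by

$$m_\theta(\Sigma_hg,\boldsymbol v)+(B_hg,\operatorname{div}\boldsymbol v)=0\quad\forall\boldsymbol v\in\boldsymbol V_h,\qquad-\operatorname{div}\Sigma_hg=P_hg.\tag{2.6}$$

Then $(B_hg,g')=m_\theta(\Sigma_hg,\Sigma_hg')$. Hence $B_h=B_hP_h$ is symmetric, and it is positive definite on $H_h$. We put

$$E_h=B_h-P_hB,$$

and add a superscript $\theta$ when two rules are compared.

For $\mu>0$, consider the scalar equation $\mu\omega''+M\omega=g$ on $J$. Multiplication by $\omega'$ and Gronwall's lemma give

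$$\|\omega\|_{H^1(J)}\le C\big(\|g\|_{L^2(J)}+|\omega(0)|+\mu^{1/2}|\omega'(0)|\big),\tag{2.7}$$

with $C$ independent of $\mu$. Let $\mathcal L(\mu)$ be the solution operator for zero initial data. It is a convolution, so its adjoint in $L^2(J)$ is obtained by reversing time.

Applying $\mathcal L(\mu)$ in the eigenspaces of $B$ and of $B_h|_{H_h}$ defines uniformly bounded operators $\mathcal L$ on $L^2(J;H)$ and $\mathcal L_h$ on $L^2(J;H_h)$. They commute with $B$ and $B_h$, respectively. Since $\|\nabla v\|=\|A^{1/2}v\|$, estimate (2.7) can also be summed over the eigenfunctions of $B$ in the $H^1(\Omega)$ norm.

In both control problems the spatial means satisfy $\bar y''=\bar f+\bar u$ with the same initial values. The functional splits into a mean part and a mean-free part, and the constraint involves only $\bar u$. Therefore $\bar u_h=\bar u$ and $\bar y_h=\bar y$. In all proofs we may thus assume that $f,y_d,y_0,y_1$ have mean zero, and minimize without constraint over $L^2(J;H)$ and $L^2(J;H_h)$. The next lemma is stated after this reduction.

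**Lemma 2.1.** (a) *Let $\omega=-\operatorname{div}\boldsymbol p$ and $g_*=\omega+y-y_d+\operatorname{div}\boldsymbol p_d$ at the optimal solution. Then*

$$\begin{gathered}y=B\omega,\qquad B\omega_{tt}+M\omega=f+u,\qquad\omega(0)=Ay_0,\quad\omega_t(0)=Ay_1,\\ u=B\nu,\qquad\nu=-\mathcal L^*g_*.\end{gathered}\tag{2.8}$$

*The norms of $u,\omega,g_*,\nu$ in $L^2(J;H^1)$ are at most $C\mathcal N$.*

(b) *For a control $v\in L^2(J;H_h)$, let $\omega_h(v)=-\operatorname{div}\boldsymbol p_h(v)$, and put $\ell=y_0+ty_1$. Then*

$$B_h\omega_{htt}+M\omega_h=P_hf+v,\qquad\omega_h(0)=P_hAy_0,\quad\omega_{ht}(0)=P_hAy_1,\tag{2.9}$$

$$y_h=B_h\omega_h-E_hA\ell,\qquad\boldsymbol p_h=\Sigma_h\omega_h+(\Pi_h\nabla\ell-\Sigma_hA\ell).\tag{2.10}$$

*The functional* (2.2), *viewed as a function $j_h(v)$, has the gradient*

$$j_h'(v)=v+\mathcal L_h^*\big[B_h\big(\omega_h(v)+y_h(v)-y_d+\operatorname{div}\boldsymbol p_d\big)+\zeta_h\big],\tag{2.11}$$

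*where $\zeta_h$ is independent of $v$ and $\|\zeta_h\|\le Ch^2\|B_h\|^{1/2}\|\boldsymbol p_d\|_2$.*

**Proof.** The state equation in (2.8) is (1.2). We have

$$\|\boldsymbol p-\boldsymbol p_d\|^2=(B\omega,\omega)+2(B\omega,\operatorname{div}\boldsymbol p_d)+\|\boldsymbol p_d\|^2,$$

and differentiating (1.1) gives $u=-B\mathcal L^*g_*$. Comparison with the zero control bounds $u$ in $L^2(J;H)$. By (2.7), $\omega$, $g_*$, and $\nu$ are then bounded in that space. Hence $u=B\nu$ is bounded in $L^2(J;H^1)$, and a second use of (2.7) proves (a).

Testing (2.3) with $\Sigma_hg$, $g\in H_h$, gives (2.9). Testing it with divergence-free fields shows that the divergence-free field $\boldsymbol p_h-\Sigma_h\omega_h$ is affine in $t$. By (2.4) and (2.9), so is $y_h-B_h\omega_h$. The initial values (2.5) now give (2.10).

The two terms of $\boldsymbol p_h$ in (2.10) are $m_\theta$-orthogonal. Up to terms independent of $v$, the flux term in (2.2) therefore equals

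$$(B_h\omega_h,\omega_h)+2(B_h\omega_h,\operatorname{div}\boldsymbol p_d)+2(\zeta_h,\omega_h),$$

where $\zeta_h\in H_h$ is defined by $(\zeta_h,g)=-m_\theta(\boldsymbol p_d-\Pi_h\boldsymbol p_d,\Sigma_hg)$. This proves (2.11).

In the definition of $\zeta_h$, we may replace $\boldsymbol p_d-\Pi_h\boldsymbol p_d$ by its cellwise $L^2$ projection onto $Q_{1,0}\times Q_{0,1}$. This projection vanishes for affine $\boldsymbol p_d$, so the Bramble–Hilbert lemma gives the bound for $\zeta_h$. □

We also need a primal form of (2.6) for $\theta=0$, of the kind found by Marini [15] for triangles. Let $N_h$ be the Park–Sheen space [17] of piecewise affine functions on $\mathcal T_h$ that are continuous at the midpoints of interior edges. Let $\nabla_h$ be the cellwise gradient and $a_h(\phi,\chi)=(\nabla_h\phi,\nabla_h\chi)$. Normal components of fields in $\boldsymbol V_h$ are constant on edges, so

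$$(\boldsymbol v,\nabla_h\chi)=-(\operatorname{div}\boldsymbol v,\chi)\qquad\forall\boldsymbol v\in\boldsymbol V_h,\ \chi\in N_h.\tag{2.12}$$

**Lemma 2.2.** *Let $\theta=0$ and $g\in H$. Let $\phi_h$ be the piecewise affine function with $P_h\phi_h=B_hg$ and $\nabla_h\phi_h=P_h\Sigma_hg$. Then $\phi_h\in N_h$ and*

$$a_h(\phi_h,\chi)=(P_hg,\chi)\qquad\forall\chi\in N_h.\tag{2.13}$$

**Proof.** The first equation of (2.6) says that $\sum_\tau\int_{\partial\tau}\phi_h\,\boldsymbol v\cdot\boldsymbol n=0$ for all $\boldsymbol v\in\boldsymbol V_h$. Thus the jumps of $\phi_h$ have mean zero on interior edges. Taking $\boldsymbol v=\Sigma_hg$ in (2.12) gives (2.13). □

## 3. A PRIORI ERROR ESTIMATES

Fix $r_0>0$ such that the discs of radius $5r_0$ about the $c_j$ are disjoint and meet $\Omega$ in sectors. Near $c_j$ we translate the coordinates and rotate them by a multiple of $\pi/2$, so that the sector is $0<\arg z<3\pi/2$, where $z=x_1+ix_2$. Let $\eta$ be a smooth radial function equal to $1$ for $|z|\le r_0$ and to $0$ for $|z|\ge2r_0$. Put

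$$\alpha=\tfrac23,\qquad s_j=\eta\operatorname{Re}z^\alpha.$$

Let $\mathcal D$ be the space of functions

$$w=w^{\rm r}+\sum_jk_j(w)s_j,\qquad w^{\rm r}\in H^2(\Omega),\quad\partial_nw^{\rm r}=0,$$

with the norm $\|w\|_{\mathcal D}=\|w^{\rm r}\|_2+\sum_j|k_j(w)|$. The regularity theory for polygons [11, Chapter 4] gives $Bg\in\mathcal D$ and $\|Bg\|_{\mathcal D}\le C\|g\|$ for all $g\in H$.

We use the weight $\rho(x)=h+\min_j|x-c_j|$, which varies by a bounded factor over distances $O(h)$. From now on $\beta>1/3$ and $1\le q<3/2$ are fixed. Then

$$\|\rho^{\beta-4/3}\|+\|\rho^{-4/3}\|_{L^q(\Omega)}+h^{1/3}\|\rho^{-4/3}\|\le C.\tag{3.1}$$

For a function $v$ given at the vertices, let $\Lambda_hv$ be the cellwise $L^2$ projection of $I_hv$ onto affine functions. On a cell, $I_hv-\Lambda_hv$ is a multiple of the product of the two centered coordinates. Consequently:

- the value of $\Lambda_hv$ at the midpoint of an edge is the mean of the endpoint values of $v$, so $\Lambda_hv\in N_h$;
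- $\Lambda_hv$ and $v$ have the same differences along the diagonals of each cell;
- $\nabla_h\Lambda_hv=P_h\nabla I_hv$.

**Lemma 3.1.** *At each corner $c_j$ there is a complex function $F$ on the vertices with $|z|\le3r_0$ that has the following properties.*

(a) *$\Lambda_hF$ is holomorphic in each cell, and $F$ is real at boundary vertices.*

(b) *$F(0)=0$. At the four neighbors $a$ of the corner, $F(a)=\kappa a^\alpha$ with $\kappa=2^{1/3}\Gamma(5/3)$.*

(c) *The error $e(z)=F(z)-z^\alpha$ satisfies, for every edge $[z,z']$,*

$$|e(z)|\le Ch^{4/3}\rho(z)^{-2/3},\qquad|e(z)+e(z')|\le Ch^2\rho(z)^{-4/3}.\tag{3.2}$$

**Proof.** Four cells meet at every interior vertex, so mesh lines continue until they reach the boundary. Near the corner the mesh is therefore a tensor product grid in each closed quadrant $m\pi/2\le\arg z\le(m+1)\pi/2$, $m=0,1,2$.

For a vertex $z$ in quadrant $m$, let $a_1,\dots,a_n\in\mathbb C$ be the steps of a monotone mesh path from $0$ to $z$. Up to order, they do not depend on the path. Define

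$$\mathcal E(z,\lambda)=\prod_{l=1}^n\frac{2-\lambda a_l}{2+\lambda a_l},\qquad F(z)=\frac{\alpha}{\Gamma(1-\alpha)}\int_{\Gamma_m}\big(1-\mathcal E(z,\lambda)\big)\frac{d\lambda}{\lambda^{1+\alpha}}.\tag{3.3}$$

Here $\Gamma_m$ is the ray from $0$ to $\infty$ with $\arg\lambda=-(2m+1)\pi/4$, and this argument is used in the power. Replacing $\mathcal E(z,\lambda)$ by $\exp(-\lambda z)$ in (3.3) gives the classical integral for $z^\alpha$.

Suppose that $\arg z=k\pi/2$, $k\in\{0,1,2,3\}$. The poles of $\mathcal E$ then lie opposite to the ray $\arg\lambda=-k\pi/2$. The integrand is $O(|\lambda|^{-\alpha})$ at zero and $O(|\lambda|^{-1-\alpha})$ at infinity, so the contour can be turned onto that ray. Thus the definitions in adjacent quadrants agree, and $F(z)\in\exp(i\alpha k\pi/2)\,\mathbb R$. In particular, $F$ is real for $k=0$ and $k=3$. For $n=1$, the formula $\int_0^\infty t^{-\alpha}(1+t)^{-1}dt=\Gamma(\alpha)\Gamma(1-\alpha)$ gives (b).

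Consider a cell with vertices $z,z+a,z+b,z+a+b$, where $z$ is nearest to the corner. Then

$$\frac{\mathcal E(z+a+b,\lambda)-\mathcal E(z,\lambda)}{a+b}=\frac{-4\lambda\,\mathcal E(z,\lambda)}{(2+\lambda a)(2+\lambda b)}=\frac{\mathcal E(z+a,\lambda)-\mathcal E(z+b,\lambda)}{a-b}.$$

Hence $F$, and with it the affine function $\Lambda_hF$, has equal difference quotients along the two diagonals. This proves (a).

For (c), let $r=|z|>0$ and $t=|\lambda|$. Then $r\ge\gamma h$ and $r/h\le n\le Cr/h$. On $\Gamma_m$, each $\zeta=\lambda a_l$ has argument $\pm\pi/4$ and modulus in $[\gamma th,th]$, so

$$\left|\frac{2-\zeta}{2+\zeta}\right|^2=1-\frac{8\operatorname{Re}\zeta}{|2+\zeta|^2}\le\exp\big(-c\min\{th,(th)^{-1}\}\big).\tag{3.4}$$

If $th\le1$, each factor of $\mathcal E$ differs from $\exp(-\lambda a_l)$ by at most $C(th)^3$. Telescoping the product gives

$$|\mathcal E(z,\lambda)-\exp(-\lambda z)|\le Cn(th)^3\exp(-c(n-1)th)\le Ch^2rt^3\exp(-crt).$$

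This range contributes at most $Ch^2r^{\alpha-2}$ to $e(z)$. In the range $th\ge1$, the term $\exp(-\lambda z)$ contributes at most $Ch^\alpha\exp(-cr/h)\le Ch^2r^{\alpha-2}$. Therefore

$$e(z)=-\frac{\alpha}{\Gamma(1-\alpha)}\int_{\Gamma_m\cap\{t\ge1/h\}}\mathcal E(z,\lambda)\frac{d\lambda}{\lambda^{1+\alpha}}+O(h^2r^{-4/3}).\tag{3.5}$$

In this integral $|\mathcal E(z,\lambda)|\le\exp(-cr/(th^2))$ by (3.4). The integral is thus at most $C(h^2/r)^\alpha$, which gives the first bound in (3.2).

Now let $z'=z+a$ be the endpoint of the edge farther from the corner. Both endpoints lie in one closed quadrant, and

$$|\mathcal E(z,\lambda)+\mathcal E(z',\lambda)|=\frac{4|\mathcal E(z,\lambda)|}{|2+\lambda a|}\le\frac C{th}\exp\Big(-\frac{cr}{th^2}\Big).$$

The sum of the integrals in (3.5) for $z$ and $z'$ is therefore at most

$$Ch^{-1}(h^2/r)^{1+\alpha}=Ch^{7/3}r^{-5/3}\le Ch^2r^{-4/3}.$$

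This gives the second bound. For edges issuing from the corner, both bounds follow from (b). □

We define the discrete singular functions and their errors by

$$S_j=\Lambda_h(\eta\operatorname{Re}F)\in N_h,\qquad\delta_j=P_h(S_j-s_j).$$

Let $\tau_j^+$ and $\tau_j^-$ be the cells at $c_j$ in the first and third quadrants, and put

$$[v]_j=(P_hv)|_{\tau_j^+}-(P_hv)|_{\tau_j^-}.$$

**Lemma 3.2.** (a) *We have $|S_j-s_j|\le Ch^2\rho^{-4/3}$ in $\Omega$. On every cell $\tau$,*

$$\|\nabla s_j-\nabla_hS_j\|_\tau+\|\nabla s_j-\Pi_h\nabla s_j\|_\tau\le Ch\|\rho^{-4/3}\|_\tau.$$

(b) *There is a piecewise constant field $\boldsymbol d_j$, vanishing within distance $r_0/2$ of all re-entrant corners, such that*

$$a_h(S_j,\chi)=(P_hAs_j,\chi)-(\boldsymbol d_j,\nabla_h\chi)\qquad\forall\chi\in N_h,\tag{3.6}$$

$$\|\boldsymbol d_j\|\le Ch,\qquad|(\boldsymbol d_j,\nabla w)|\le Ch^2\|w\|_{\mathcal D}\quad\forall w\in\mathcal D.\tag{3.7}$$

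(c) *On $\tau_j^+$ we have $\partial_2S_j\ge ch^{-1/3}$. Moreover, $[S_j]_j\ge ch^{2/3}$.*

**Proof.** Let $\xi=\xi_1+i\xi_2=\Lambda_h(\eta e)$. Its value at the midpoint of an edge $[z,z']$ is

$$\tfrac14(\eta(z)+\eta(z'))(e(z)+e(z'))+\tfrac14(\eta(z)-\eta(z'))(e(z)-e(z')).$$

Since $\xi$ is piecewise affine, (3.2) gives

$$|\xi|+h|\nabla_h\xi|\le Ch^2\rho^{-4/3}.\tag{3.8}$$

Now $S_j=\Lambda_hs_j+\xi_1$. The interpolation errors of $s_j$ are bounded by scaling on the three corner cells, and by Taylor's formula and $|D^2s_j|\le C\rho^{-4/3}$ on all other cells. This proves (a).

For (b), set

$$\boldsymbol\sigma_j=\Pi_h\nabla s_j+\operatorname{curl}I_h(\eta\operatorname{Im}e),\qquad\boldsymbol d_j=P_h\boldsymbol\sigma_j-\nabla_hS_j.$$

Since $\eta\operatorname{Im}e$ vanishes at boundary vertices, $\boldsymbol\sigma_j\in\boldsymbol V_h$. Also $-\operatorname{div}\boldsymbol\sigma_j=P_hAs_j$, so (2.12) gives (3.6).

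On cells where $\eta=1$ we have $\nabla s_j=\operatorname{curl}\operatorname{Im}z^\alpha$, and hence $\boldsymbol\sigma_j=\operatorname{curl}I_h\operatorname{Im}F$. On these cells the Cauchy–Riemann equations for $\Lambda_hF$ say exactly that $\boldsymbol d_j=0$. Clearly $\boldsymbol d_j=0$ also on cells where $\eta=0$.

On cells at distance at least $r_0/8$ from the corners, $P_h\Pi_h\nabla s_j$ and $\nabla_h\Lambda_hs_j$ both equal the value of $\nabla s_j$ at the center up to $O(h^2)$, because both are exact for quadratics. On these cells, therefore,

$$\boldsymbol d_j=-\nabla_h\xi_1+\operatorname{curl}_h\xi_2+O(h^2),\qquad|\xi|+h|\nabla_h\xi|\le Ch^2.\tag{3.9}$$

This gives $\|\boldsymbol d_j\|\le Ch$.

Let $\boldsymbol b\in H^1(\Omega)^2$ vanish within distance $r_0/4$ of the corners. For $l=1,2$, cellwise integration by parts gives

$$(\nabla_h\xi_l,\boldsymbol b)=(\nabla_h\xi_l,\boldsymbol b-\Pi_h\boldsymbol b)-(\xi_l,P_h\operatorname{div}\boldsymbol b)+\int_{\partial\Omega}\xi_l\,\Pi_h\boldsymbol b\cdot\boldsymbol n.$$

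Each term is at most $Ch^2\|\boldsymbol b\|_1$, by (3.9) and the trace theorem. Applying this to $\boldsymbol b$ and to its rotation by $\pi/2$, we get $|(\boldsymbol d_j,\boldsymbol b)|\le Ch^2\|\boldsymbol b\|_1$. To obtain (3.7), take for $\boldsymbol b$ the product of $\nabla w$ and a fixed smooth cutoff that equals $0$ within distance $r_0/4$ of the corners and $1$ beyond distance $r_0/2$.

For (c), consider a corner cell with vertices $0,a,b,a+b$. By Lemma 3.1, the complex derivative of $\Lambda_hF$ in this cell is

$$F'=\kappa\frac{a^\alpha-b^\alpha}{a-b}=\kappa\alpha\int_0^1(b+t(a-b))^{-1/3}dt,\qquad\text{and}\quad F(a+b)=(a+b)F'.$$

On $\tau_j^+$ the aspect ratio is bounded, so $\partial_2S_j=-\operatorname{Im}F'\ge ch^{-1/3}$. In that cell $\arg F'\in[-\pi/6,0]$. Hence $\operatorname{Re}F\ge0$ at all four vertices, and $\operatorname{Re}F\ge ch^{2/3}$ at the vertex on the positive real axis. On $\tau_j^-$ we have $\arg F'\in[-\pi/2,-\pi/3]$, and $\operatorname{Re}F\le0$ at all four vertices. Since $P_hS_j$ is the mean of the four vertex values, (c) follows. □

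Combining Lemma 3.2(a), (3.1), and the embedding $H^1\subset L^4$, we obtain

$$\|\rho^\beta\delta_j\|+\|\delta_j\|_{L^q(\Omega)}+h^{1/3}\|\delta_j\|\le Ch^2,\qquad|(\delta_j,g)|\le Ch^2\|g\|_1.\tag{3.10}$$

For $w\in\mathcal D$ we define the corrected interpolant

$$R_hw=\Lambda_hw^{\rm r}+\sum_jk_j(w)S_j\in N_h.$$

**Lemma 3.3.** *For all $w,v\in\mathcal D$,*

$$|a_h(R_hw,R_hv)-(\nabla w,\nabla v)|\le Ch^2\|w\|_{\mathcal D}\|v\|_{\mathcal D}.\tag{3.11}$$

*If $w=Bg$ with $g\in H$, and $\phi_h$ is the function of Lemma* 2.2, *then*

$$\|\nabla_h(\phi_h-R_hw)\|\le Ch\|g\|.\tag{3.12}$$

*Moreover, both $\boldsymbol e=\nabla w-\nabla_h\phi_h$ and $\boldsymbol e=\nabla w-\Pi_h\nabla w$ satisfy*

$$\|\rho^\beta\boldsymbol e\|+h^{1/3}\|\boldsymbol e\|\le Ch\|g\|.\tag{3.13}$$

**Proof.** By bilinearity and symmetry, it suffices to prove (3.11) in two cases. First let $w,v\in\mathcal D\cap H^2(\Omega)$, and put $e_w=I_hw-w$, $e_v=I_hv-v$. Then

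$$\begin{aligned}a_h(\Lambda_hw,\Lambda_hv)-(\nabla w,\nabla v)={}&(e_w,Av)+(e_v,Aw)+(\nabla e_w,\nabla e_v)\\&-\big((I-P_h)\nabla I_hw,(I-P_h)\nabla I_hv\big),\end{aligned}$$

and every term is at most $Ch^2\|w\|_2\|v\|_2$.

Next let $w=s_j$ and $v\in\mathcal D$. The function $g_j=As_j$ is smooth on $\overline\Omega$, and $(\nabla s_j,\nabla v)=(g_j,v)$. By (3.6),

$$\begin{aligned}a_h(S_j,R_hv)-(\nabla s_j,\nabla v)={}&(P_hg_j,R_hv-v)-(g_j-P_hg_j,v-P_hv)\\&-(\boldsymbol d_j,\nabla_hR_hv-\nabla v)-(\boldsymbol d_j,\nabla v).\end{aligned}$$

Lemma 3.2(a) gives $\|R_hv-v\|_{L^1(\Omega)}\le Ch^2\|v\|_{\mathcal D}$. It also bounds $\nabla_hR_hv-\nabla v$ by $Ch\|v\|_{\mathcal D}$ in $L^2(\operatorname{supp}\boldsymbol d_j)$. Together with (3.7), this bounds all four terms by $Ch^2\|v\|_{\mathcal D}$ and proves (3.11).

Put $\boldsymbol d_0=P_h(\Pi_h\nabla w^{\rm r}-\nabla I_hw^{\rm r})$, so that $\|\boldsymbol d_0\|\le Ch\|g\|$. By (2.12), (2.13), and (3.6),

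$$a_h(\phi_h-R_hw,\chi)=\Big(\boldsymbol d_0+\sum_jk_j(w)\boldsymbol d_j,\nabla_h\chi\Big)\qquad\forall\chi\in N_h.$$

Taking $\chi=\phi_h-R_hw$ gives (3.12). Finally, (3.13) follows from (3.12), Lemma 3.2(a), (3.1), and the usual interpolation estimates for $w^{\rm r}$. □

**Theorem 3.1.** *Let $\theta=0$. Then $\|B_h\|\le C$, and for all $g\in H\cap H^1(\Omega)$,*

$$\Big\|E_hg-\sum_jk_j(Bg)\delta_j\Big\|+\|B_hE_hg\|\le Ch^2\|g\|_1.\tag{3.14}$$

**Proof.** First take $g,g'\in H_h$. Put $w=Bg$, $w'=Bg'$, and let $\phi_h,\phi_h'$ be given by Lemma 2.2. By (2.13),

$$(B_hg,g')=a_h(\phi_h-R_hw,\phi_h'-R_hw')+(g,R_hw')+(g',R_hw)-a_h(R_hw,R_hw').$$

We use Lemma 3.3, the identities $(\nabla w,\nabla w')=(g,w')=(g',w)$, and the bound

$$\Big\|P_h(R_hw-w)-\sum_jk_j(w)\delta_j\Big\|\le Ch^2\|g\|.$$

This gives

$$(E_hg,g')=\sum_j\big(k_j(w)(\delta_j,g')+k_j(w')(\delta_j,g)\big)+O(h^2\|g\|\|g'\|).$$

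The mean of $\delta_j$ is $O(h^2)$. Taking the supremum over $g'$, we therefore obtain

$$\Big\|E_hg-\sum_jk_j(Bg)\delta_j\Big\|\le C\Big(h^2\|g\|+\sum_j|(\delta_j,g)|\Big)\qquad\forall g\in H_h.\tag{3.15}$$

In particular, $\|E_hg\|\le Ch^{5/3}\|g\|$ on $H_h$, and so $\|B_h\|\le C$.

For $g\in H\cap H^1(\Omega)$, apply (3.15) to $P_hg$. By duality, $\|B(g-P_hg)\|\le Ch^2\|g\|_1$. Also $|k_j(B(g-P_hg))|\le Ch\|g\|_1$ and $(\delta_j,P_hg)=(\delta_j,g)$. With (3.10), this bounds the first term in (3.14).

Let $\delta_j^\circ$ be the mean-free part of $\delta_j$. By (3.10) and duality, $\|B\delta_j^\circ\|\le Ch^2$. Hence

$$\|B_h\delta_j^\circ\|\le\|B\delta_j^\circ\|+Ch^{5/3}\|\delta_j^\circ\|\le Ch^2,$$

which bounds the second term. □

**Corollary 3.1.** (a) *Let $g\in H\cap H^1(\Omega)$, and let $\psi_h\in N_h\cap H$ be the standard Park–Sheen approximation, defined by $a_h(\psi_h,\chi)=(g,\chi)$ for all $\chi\in N_h$. Then*

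$$\|\rho^\beta(Bg-\psi_h)\|+h^{1/3}\|Bg-\psi_h\|\le Ch^2\|g\|_1.$$

(b) *For $\theta=0$ and each fixed $i$, the $i$th largest eigenvalues of $B_h$ and $B$ differ by $O(h^2)$.*

**Proof.** For $\chi\in N_h\cap H$, equation (2.13) with the datum $P_h\chi$ gives $\|P_h\chi\|\le\|B_h^0\|^{1/2}\|\nabla_h\chi\|$. Hence $\|\chi\|\le C\|\nabla_h\chi\|$. Since

$$a_h(\psi_h-\phi_h,\chi)=(g-P_hg,\chi-P_h\chi),$$

we get $\|\psi_h-\phi_h\|\le Ch^2\|g\|_1$. With $w=Bg$, estimates (3.12) and (3.14) give

$$\|\phi_h-R_hw\|\le\|P_h(\phi_h-R_hw)\|+Ch\|\nabla_h(\phi_h-R_hw)\|\le Ch^2\|g\|_1.$$

Lemma 3.2(a) and (3.1) now prove (a).

For (b) we use [2, Theorem 7.3]. If compact self-adjoint operators $B_h$ converge in norm to $B$, the error in a nonzero eigenvalue with orthonormal eigenbasis $\{\varphi_l\}$ is at most

$$C\Big(\max_{l,m}|((B_h-B)\varphi_l,\varphi_m)|+\|B_h-B\|^2\Big).$$

Here $\|B_h-B\|\le Ch$, by (3.15) and $\|(I-P_h)B\|\le Ch$. By (3.14) and (3.10),

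$$((B_h-B)\varphi_l,\varphi_m)=(E_h\varphi_l,\varphi_m)-((I-P_h)B\varphi_l,(I-P_h)\varphi_m)=O(h^2).\qquad\square$$

For every other quadrature rule a term of order $h^{4/3}$ is present.

**Theorem 3.2.** *Let $\theta>0$. For all $g\in H$,*

$$ch^{4/3}\sum_jk_j(Bg)^2-Ch^2\|g\|^2\le((B_h^\theta-B_h^0)g,g)\le Ch^{4/3}\|g\|^2.\tag{3.16}$$

*Moreover, $\|B_h^\theta\|\le C$, and $\|E_h^\theta g\|\le Ch^{4/3}\|g\|_1$ for $g\in H\cap H^1(\Omega)$.*

**Proof.** Let $w=Bg$, and let $\phi_h$ be as in Lemma 2.2. By (2.6), $(B_h^\theta g,g)$ is the minimum of $m_\theta(\boldsymbol v,\boldsymbol v)$ over $\boldsymbol v\in\boldsymbol V_h$ with $-\operatorname{div}\boldsymbol v=P_hg$. Every such field satisfies $m_0(\Sigma_h^0g,\boldsymbol v-\Sigma_h^0g)=0$. Therefore

$$((B_h^\theta-B_h^0)g,g)=\min_{\boldsymbol v}\big(\|P_h\boldsymbol v-\nabla_h\phi_h\|^2+\theta\|\boldsymbol v-P_h\boldsymbol v\|^2\big)\ge0.\tag{3.17}$$

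The expression being minimized is at most $\max\{1,\theta\}\|\boldsymbol v-\nabla_h\phi_h\|^2$. Taking $\boldsymbol v=\Pi_h\nabla w$ and using (3.13) gives the upper bound. By symmetry of the operators, $\|B_h^\theta-B_h^0\|\le Ch^{4/3}$. The last two assertions now follow from Theorem 3.1.

For the lower bound, let $\tau=\tau_j^+$. The lower side of $\tau$ lies on $\partial\Omega$, so $v_2$ is a multiple of $x_2$ in $\tau$. Thus $\|v_2-P_hv_2\|_\tau^2=\frac13\|P_hv_2\|_\tau^2$. Minimizing over the number $P_hv_2$, we see that $\tau$ contributes at least $\frac{\theta}{3+\theta}\|\partial_2\phi_h\|_\tau^2$ to (3.17).

Since $\partial_2w^{\rm r}$ vanishes on the same side, Friedrichs' inequality and the interpolation estimate give $\|\partial_2\Lambda_hw^{\rm r}\|_\tau\le Ch\|g\|$. By (3.12) and Lemma 3.2(c),

$$\|\partial_2\phi_h\|_\tau\ge ch^{2/3}|k_j(w)|-Ch\|g\|.$$

Summing the contributions of the cells $\tau_j^+$ proves the lower bound. □

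## 4. SUPERCONVERGENCE

We now transfer these estimates to the control problem. Put $\varepsilon_h=h^2$ if $\theta=0$ and $\varepsilon_h=h^{4/3}$ if $\theta>0$. By Theorems 3.1 and 3.2,

$$\|B_h\|\le C,\qquad\|B_hE_hg\|\le C\varepsilon_h\|g\|_1\quad\forall g\in H\cap H^1(\Omega).\tag{4.1}$$

**Lemma 4.1.** *Let $g\in L^2(J;H\cap H^1)$ and $w_0,w_1\in H\cap H^1$. Let $w$ solve $Bw_{tt}+Mw=g$ with initial data $w_0,w_1$. Let $w_h(t)\in H_h$ solve $B_hw_{htt}+Mw_h=P_hg$ with initial data $P_hw_0,P_hw_1$. Then*

$$\|B_h(w_h-w)\|_{L^2(L^2)}\le C\varepsilon_h\big(\|g\|_{L^2(H^1)}+\|w_0\|_1+\|w_1\|_1\big).\tag{4.2}$$

*In addition,*

$$\|B_h(\mathcal L_h^*P_hg-\mathcal L^*g)\|_{L^2(L^2)}\le C\varepsilon_h\|g\|_{L^2(H^1)}.\tag{4.3}$$

**Proof.** Let $\mathcal Jv=\int_0^tv(s)\,ds$. Apply $\mathcal J$ to both equations, subtract the projection of the first from the second, and apply $B_h$. For $e=B_h(w_h-w)$ we obtain

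$$B_he_t+e+\mathcal Je-\mathcal J^2e=-B_hE_h(w_t-w_1),\qquad e(0)=0.$$

Test with $e$ and integrate. Since $B_h\ge0$,

$$\int_0^t\|e\|^2ds\le C\|B_hE_h(w_t-w_1)\|_{L^2(L^2)}^2+C\int_0^t\!\int_0^s\|e\|^2ds'\,ds.$$

Gronwall's lemma, (4.1), and the bound for $\|w_t\|_{L^2(H^1)}$ from (2.7) give (4.2). Taking zero initial data and reversing time gives (4.3). □

**Lemma 4.2.** *Assume* (1.5). *In the notation of Lemma* 2.1, *with $\omega_h=\omega_h(u_h)$,*

$$\|u_h-B_h\nu\|_{L^2(L^2)}+\|B_h(\omega_h-\omega)\|_{L^2(L^2)}\le C\varepsilon_h\mathcal N.\tag{4.4}$$

**Proof.** In this proof $O(\cdot)$ refers to the norm of $L^2(J;L^2)$. Take the intermediate control $v=B_h\nu=P_hu+E_h\nu$. Then $\omega_h(v)=\omega_h(P_hu)+\mathcal L_hE_h\nu$. By (4.2) with $g=f+u$, and by (4.1),

$$B_h(\omega_h(v)-\omega)=B_h(\omega_h(P_hu)-\omega)+\mathcal L_hB_hE_h\nu=O(\varepsilon_h\mathcal N).\tag{4.5}$$

For any discrete control, (2.10) gives

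$$y_h(v)-P_hy=B_h(\omega_h(v)-\omega)+E_hA(y-\ell).\tag{4.6}$$

Hence $B_h(y_h(v)-y)=O(\varepsilon_h\mathcal N)$. Inserting these estimates into (2.11) and using $\nu=-\mathcal L^*g_*$ and (4.3), we find

$$j_h'(v)=B_h(\mathcal L_h^*P_hg_*-\mathcal L^*g_*)+O(\varepsilon_h\mathcal N)=O(\varepsilon_h\mathcal N).$$

The Hessian of the quadratic functional $j_h$ is at least the identity. Thus $u_h-v=O(\varepsilon_h\mathcal N)$. The second bound follows from (4.5) and $\omega_h-\omega_h(v)=\mathcal L_h(u_h-v)$. □

**Theorem 4.1.** *Assume* (1.5). *Let $(\boldsymbol p,y,u)$ solve* (1.1)–(1.3), *and let $(\boldsymbol p_h,y_h,u_h)$ solve* (2.2)–(2.5) *with the midpoint rule, $\theta=0$. Then*

$$\Big\|u_h-P_hu-\sum_jk_j(u)\delta_j\Big\|_{L^2(L^2)}\le Ch^2\mathcal N.\tag{4.7}$$

*For $\beta>1/3$ and $1\le q<3/2$, both $e=u_h-P_hu$ and $e=y_h-P_hy$ satisfy*

$$\|\rho^\beta e\|_{L^2(L^2)}+\|e\|_{L^2(L^q)}+h^{1/3}\|e\|_{L^2(L^2)}\le Ch^2\mathcal N.\tag{4.8}$$

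*The cell means of the flux satisfy*

$$\|\rho^\beta(\boldsymbol p-P_h\boldsymbol p_h)\|_{L^2(L^2)}+h^{1/3}\|\boldsymbol p-P_h\boldsymbol p_h\|_{L^2(L^2)}\le Ch\,\mathcal N.\tag{4.9}$$

**Proof.** We have $u_h-P_hu=(u_h-B_h\nu)+E_h\nu$ and $B\nu=u$. Thus (4.7) follows from Lemmas 2.1 and 4.2 and Theorem 3.1. By (4.6), the same expansion holds for $y_h-P_hy$, with the coefficients $k_j(y-\ell)$. Now (3.10) gives (4.8).

By (2.10),

$$\boldsymbol p-P_h\boldsymbol p_h=(\nabla y-P_h\Sigma_h\omega)+P_h\Sigma_h(\omega-\omega_h)-P_h(\Pi_h\nabla\ell-P_h\Sigma_hA\ell).$$

The first and third terms are bounded by (3.13). The squared $L^2(L^2)$ norm of the second is $\int_0^T(B_h(\omega-\omega_h),\omega-\omega_h)\,dt$. This is at most $Ch^2\mathcal N^2$, by (4.4) and the bound $\|\omega-\omega_h\|_{L^2(L^2)}\le C\mathcal N$ from (2.7). □

To recover the control itself, let $G_h:W_h\to L^2(\Omega)$ be any linear operator such that

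$$G_hP_hv=v\quad\text{for affine }v,\qquad\|G_hv\|_\tau\le C\|v\|_{\tilde\tau}\quad\forall v\in W_h.\tag{4.10}$$

Here $\tilde\tau$ is the union of the cells within distance $Ch$ of $\tau$. Least-squares patch recovery, as used in [22], has these properties if every patch contains a $2\times2$ block of cells. We also define

$$G_h^+v=G_hv+\sum_j\frac{[v]_j}{[S_j]_j}\,(s_j-G_hP_hS_j).\tag{4.11}$$

Adding back the singular part follows the idea of [13, Corollary 2.3]. Here its coefficient is read from two cell values, and $S_j$ is given by the explicit formula (3.3).

**Theorem 4.2.** *Under the assumptions of Theorem* 4.1 *and* (4.10),

$$\|\rho^\beta(u-G_hu_h)\|_{L^2(L^2)}+h^{1/3}\|u-G_hu_h\|_{L^2(L^2)}\le Ch^2\mathcal N,\tag{4.12}$$

$$\|u-G_h^+u_h\|_{L^2(L^2)}\le Ch^2\mathcal N.\tag{4.13}$$

**Proof.** Write $k_j=k_j(u(t))$. By (4.7),

$$u_h=P_hu^{\rm r}+\sum_jk_jP_hS_j+r_h,\qquad\|r_h\|_{L^2(L^2)}\le Ch^2\mathcal N.$$

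Consequently,

$$u-G_hu_h=(u^{\rm r}-G_hP_hu^{\rm r})-G_hr_h+\sum_jk_j(s_j-G_hP_hS_j).\tag{4.14}$$

By (4.10), $\|v-G_hP_hv\|_\tau$ is bounded by a constant times the error of best affine approximation of $v$ in $L^2(\tilde\tau)$. The first two terms of (4.14) are therefore $O(h^2\mathcal N)$ in $L^2(L^2)$. The same argument and Lemma 3.2(a) give

$$\|s_j-G_hP_hS_j\|_\tau\le Ch^2\|\rho^{-4/3}\|_\tau.$$

With (3.1), this proves (4.12).

For $G_h^+$, formula (4.14) holds with $k_j$ replaced by

$$k_j-\frac{[u_h]_j}{[S_j]_j}=-\frac{[u^{\rm r}]_j+[r_h]_j}{[S_j]_j}.\tag{4.15}$$

Let $D_j$ be the union of the three cells at $c_j$. Each component of $\nabla u^{\rm r}$ vanishes on one of the two boundary edges at $c_j$. The inequalities of Poincaré and Friedrichs on $D_j$ give

$$|[u^{\rm r}]_j|\le C\|\nabla u^{\rm r}\|_{D_j}\le Ch\|u^{\rm r}\|_2.$$

Also $|[r_h]_j|\le Ch^{-1}\|r_h\|$. By Lemma 3.2(c), the coefficient (4.15) is $O(h^{1/3}\mathcal N)$ in $L^2(J)$. Since $\|s_j-G_hP_hS_j\|\le Ch^{5/3}$, we obtain (4.13). □

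Finally, we show that no other rule has property (4.8).

**Theorem 4.3.** *Let $\theta>0$. For all data satisfying* (1.5),

$$\|u_h-P_hu\|_{L^2(L^2)}\le Ch^{4/3}\mathcal N.\tag{4.16}$$

*There exist $f\in C^\infty(\overline\Omega\times J)$ and an open set $\Omega_0\Subset\Omega$ such that, for $y_0=y_1=y_d=0$ and $\boldsymbol p_d=0$,*

$$\|u_h-P_hu\|_{L^2(J;L^1(\Omega_0))}\ge ch^{4/3}\tag{4.17}$$

*on every mesh of Section* 2 *with $h$ sufficiently small.*

**Proof.** Estimate (4.16) follows from Lemma 4.2 and Theorem 3.2.

The bounded functional $g\mapsto k_1(Bg)$ on $H$ does not vanish at $g=As_1$. Hence there is an eigenfunction with $B\varphi=\mu\varphi$, $\|\varphi\|=1$, and $k_1(\varphi)\ne0$. We first take $f=b(t)\varphi(x)$, with all other data zero. By Lemma 2.1, in an eigenspace of $B$ or $B_h$ with eigenvalue $\mu'>0$, the total source $f+u$ or $P_hf+u_h$ is obtained from the component of $f$ by the operator

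$$\mathcal U(\mu')=(I+\mathcal G(\mu'))^{-1},\qquad\mathcal G(\mu')=(\mu'+\mu'^2)\mathcal L(\mu')^*\mathcal L(\mu').$$

Let $(\mu_i,\varphi_i)$ be the orthonormal eigenpairs of $B_h$ in $H_h$, and put $a_i=(\varphi,\varphi_i)^2$. Then

$$(u_h-P_hu,\varphi)=\sum_ia_i\big(\mathcal U(\mu_i)-\mathcal U(\mu)\big)b.$$

The operator $\mathcal U(\mu')$ has norm at most one and depends smoothly on $\mu'>0$. Therefore

$$\|\mathcal U(\mu')-\mathcal U(\mu)-(\mu'-\mu)\mathcal U'(\mu)\|\le C(\mu'-\mu)^2\qquad\text{for all }\mu'>0.$$

Since $(B_h-\mu)P_h\varphi=E_h\varphi$, Theorems 3.1 and 3.2 and (3.10) give

$$\sum_ia_i(\mu_i-\mu)=((B_h^\theta-B_h^0)\varphi,\varphi)+(E_h^0\varphi,\varphi)\ge ch^{4/3}-Ch^2,$$

$$\sum_ia_i(\mu_i-\mu)^2=\|E_h^\theta\varphi\|^2\le Ch^{8/3}.$$

It follows that $\|(u_h-P_hu,\varphi)\|_{L^2(J)}\ge ch^{4/3}$ for small $h$, provided that $\mathcal U'(\mu)b\ne0$.

We show that such a $b$ exists. Since $\mathcal U'=-\mathcal U\mathcal G'\mathcal U$ and $\mathcal U$ is invertible, it suffices to prove $\mathcal G'(\mu)\ne0$. Put $\lambda=1/\mu$. Then $\mathcal G=(1+\lambda)Y^*Y$, where $Y=\mu\mathcal L(\mu)$ solves $v''+\lambda Mv=g$ with zero initial data. We have $dY/d\lambda=-YMY$. With $v=Yg$, and with norms and inner products in $L^2(J)$, this gives

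$$\frac d{d\lambda}(\mathcal Gg,g)=\|v\|^2-2(1+\lambda)(YMv,v).$$

The operator $Y$ is convolution with a smooth kernel that vanishes at zero. Hence $YMv$ is the convolution of $v$ with a bounded kernel. If $g\ne0$ is supported in $[T-\epsilon,T]$, then so is $v\ne0$, and $\|YMv\|\le C\epsilon\|v\|$. The derivative is thus positive for small $\epsilon$, as required.

Since $\varphi\in\mathcal D\subset L^\infty(\Omega)$, we have shown that $\|u_h-P_hu\|_{L^2(L^1)}\ge ch^{4/3}$. The error depends linearly on $f$. By (4.16), the lower bound persists when $f$ is replaced by a smooth function sufficiently close to it in $L^2(J;H^1)$. Again by (4.16), the set $\Omega\setminus\Omega_0$ contributes at most $C|\Omega\setminus\Omega_0|^{1/2}h^{4/3}$ to this norm. Choosing $\Omega_0$ large enough gives (4.17). □

## 5. CONCLUSIONS

On quasi-uniform conforming rectangular meshes of a nonconvex polygon, and for data satisfying (1.5), the quadrature rule for the flux decides whether the splitting mixed method for (1.1)–(1.3) keeps its second-order superconvergence. The midpoint rule gives order $h^2$ in weighted norms, and in $L^2(L^2)$ after the recovery (4.11). Every other symmetric positive rule leaves an error of order $h^{4/3}$ in the interior. The same cancellation gives second-order Neumann eigenvalues and removes the $L^2$ pollution of the Park–Sheen element.

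The results concern semidiscrete schemes with Neumann conditions. For the midpoint rule we have estimated only the cell means of the flux, and we make no claim about $\boldsymbol p_h-P_h\boldsymbol p_h$, which $m_0$ does not measure. It remains open whether reduced Gauss rules have a similar effect for Raviart–Thomas elements of higher order.
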